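# THE WORST-CASE RATE $\lambda^{1/2}|\log\lambda|^{-3/4}$ OF THE LAVRENTIEV REGULARIZATION FOR SMOOTH ELLIPTIC CONTROL PROBLEMS WITH ARBITRARY INTERIOR ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lavrentiev regularization of a linear-quadratic elliptic control problem with two-sided pointwise state constraints is studied in two and three dimensions. The operator is symmetric with smooth coefficients, the data are sufficiently regular, and the constraints are inactive on the boundary. Nothing is assumed about the structure of the active sets. It is proven that the regularized controls converge in $L^2$ with the rate $\lambda^{1/2}|\log\lambda|^{-3/4}$. In both dimensions, no faster rate is valid for all such problems, even if the bounds are constant and the desired state is infinitely differentiable. The proof rests on a decay estimate for the densities of the Lagrange multipliers.

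**Key words.** Elliptic optimal control, pointwise state constraints, Lavrentiev regularization, sharp error estimates, fourth-order obstacle problem

**AMS subject classifications.** 49J20, 49N10, 49N60, 35J86

## 1. Introduction

This paper is concerned with the regularization error for the control problem

$$(\mathrm P)\quad\begin{cases}\text{minimize}& J(y,u):=\dfrac12\displaystyle\int_\Omega (y-y_d)^2\,dx+\dfrac\kappa2\int_\Omega (u-u_d)^2\,dx\\[2mm] \text{subject to}& Ay=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma\\[1mm] \text{and}& y_a\le y\le y_b\ \text{ in }\Omega.\end{cases}$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded Lipschitz domain with boundary $\Gamma$, $A$ is an elliptic operator with conormal derivative $\partial_n$, and $\kappa>0$ is fixed.

The Lagrange multipliers of (P) are measures. The Lavrentiev regularization avoids them by passing to the problem $(\mathrm P_\lambda)$, in which the state constraints are replaced by

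$$y_a\le\lambda u+y\le y_b\quad\text{a.e. in }\Omega,\qquad\lambda>0.$$

Meyer, Prüfert and Tröltzsch [10, Theorem 3.3] proved that the solution $\bar u_\lambda$ of $(\mathrm P_\lambda)$ tends to the solution $\bar u$ of (P) in $L^2(\Omega)$ as $\lambda\downarrow0$. A one-sided constraint was treated by Meyer, Rösch and Tröltzsch [11].

Rates were obtained later. Cherednichenko and Rösch [6] derived the order $\sqrt\lambda$ for problems with control bounds and state constraints in an interior subdomain. Cherednichenko, Krumbiegel and Rösch [5] gave error estimates without control bounds. The term $\sqrt\lambda$ also represents the regularization error in the analyses of Hinze and Meyer [8] and of Chen et al. [4]. To our knowledge, it is the best published order that does not rely on structural information about the solution.

Here, we determine the exact worst-case rate for regular data. Let

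$$Ay=-\sum_{i,j=1}^nD_i(a_{ij}D_jy)+a_0y.$$

We work under the following assumptions.

**(A1)** The coefficients belong to $C^\infty(\Omega)\cap L^\infty(\Omega)$, the matrix $a=(a_{ij})$ is symmetric and uniformly positive definite, $a_0\ge0$, and $a_0\not\equiv0$.

**(A2)** We have $y_d\in L^\infty(\Omega)$, $u_d\in L^\infty(\Omega)\cap H^2_{\rm loc}(\Omega)$, and $y_a,y_b\in C(\bar\Omega)\cap H^4_{\rm loc}(\Omega)$ with $y_a<y_b$ on $\bar\Omega$.

**(A3)** Problem (P) is feasible, and its optimal state satisfies $y_a<\bar y<y_b$ on $\Gamma$.

These conditions are stronger than those needed for mere convergence in [10]. However, they involve neither strict complementarity, nor regularity of the active sets, nor bounds on the controls. Under (A1)–(A3), Theorem 4.2 states that

$$\|\bar u_\lambda-\bar u\|_{L^2(\Omega)}\le C\,\lambda^{1/2}\,|\log\lambda|^{-3/4}\tag{1.1}$$

for small $\lambda$. By Theorem 5.2, no further factor tending to zero can be gained in general, even for $A=-\Delta+1$, constant bounds, $u_d=0$, and $y_d\in C_c^\infty(\Omega)$. Thus, in this class, the error is always $o(\sqrt\lambda)$, but no power larger than $1/2$ is valid for all problems. Section 5.2 shows that (1.1) can fail if a constraint is active on $\Gamma$.

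The main step is a regularity theorem for the multipliers. Casas, Mateos and Vexler [3] showed, for Dirichlet problems with regular data, that the multipliers belong to $H^{-1}$. For the closely related biharmonic obstacle problem, Frehse [7] proved that the second derivatives are bounded, and Caffarelli and Friedman [1] proved their continuity in the plane. Lemma 3.2 below is a version of the boundedness result. The representation by a potential and the comparison of neighbouring contact points follow ideas of [1]. We make this comparison quantitative and sum it over all scales, which leads to Theorem 3.6.

**Notation.** The norm and the inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. Balls $B(x,r)$ are open, and $\varphi_\pm=\max(\pm\varphi,0)$. The letters $c,C$ denote positive constants that may depend on the problem, but not on $\lambda$ or on the points and radii under consideration.

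## 2. First-order optimality conditions

Let $S:u\mapsto y$ be the solution operator of the state equation. It is self-adjoint and positive in $L^2(\Omega)$. It maps $L^2(\Omega)$ continuously into $H^2_{\rm loc}(\Omega)$ and into $C(\bar\Omega)$; for the latter, see [12]. For a measure $m$ on $\bar\Omega$, we define $Sm\in L^2(\Omega)$ by $(Sm,u)=\int Su\,dm$. Note that $SA\psi=\psi$ for compactly supported $\psi\in H^2(\Omega)$.

We introduce the gaps $w_a=\bar y-y_a$ and $w_b=y_b-\bar y$. Their zero sets are disjoint compact subsets of $\Omega$. Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near these sets. The function $\bar y+\eta\,(\frac12(y_a+y_b)-\bar y)$ belongs to the range of $S$ and lies strictly between the bounds on $\bar\Omega$. Hence the Slater condition holds.

The multiplier rule for convex problems, cf. [2], now yields finite measures $\mu,\nu\ge0$, supported in $\{w_b=0\}$ and $\{w_a=0\}$, respectively, such that

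$$\kappa(\bar u-u_d)+p=0,\qquad p=S(\bar y-y_d+m),\qquad m:=\mu-\nu.\tag{2.1}$$

Put $\bar y_\lambda=S\bar u_\lambda$ and $v_\lambda=\lambda\bar u_\lambda+\bar y_\lambda$. By [10, Theorem 2.1], there are nonnegative $\mu_\lambda,\nu_\lambda\in L^2(\Omega)$ with $\mu_\lambda(y_b-v_\lambda)=\nu_\lambda(v_\lambda-y_a)=0$ a.e. and

$$\kappa(\bar u_\lambda-u_d)+p_\lambda+\lambda m_\lambda=0,\qquad p_\lambda=S(\bar y_\lambda-y_d+m_\lambda),\qquad m_\lambda:=\mu_\lambda-\nu_\lambda.\tag{2.2}$$

For feasible controls, both systems are also sufficient for optimality.

We reduce the estimation of $e_\lambda:=\bar u_\lambda-\bar u$ to an approximation problem for $m$. For $\varphi\in L^2(\Omega)$, let

$$R_\lambda(\varphi)=\lambda\|\varphi\|+\|S(m-\varphi)\|,\qquad G(\varphi)=(\varphi_+,w_b)+(\varphi_-,w_a).$$

**LEMMA 2.1.** *For all sufficiently small $\lambda>0$ and all $\varphi\in L^2(\Omega)$,*

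$$R_\lambda(m_\lambda)\le C\big(\|e_\lambda\|+R_\lambda(\varphi)\big),\tag{2.3}$$

$$\|e_\lambda\|^2+R_\lambda(m_\lambda)^2+G(m_\lambda)\le C\big(R_\lambda(\varphi)^2+G(\varphi)+\lambda^2\big).\tag{2.4}$$

*Inequality (2.3) follows from (2.1) and (2.2) alone, without (A3).*

*Proof:* The difference of (2.2) and (2.1) is

$$(\kappa+S^2)e_\lambda=Sm-(\lambda+S)m_\lambda.\tag{2.5}$$

Hence $(\lambda+S)(m_\lambda-\varphi)=S(m-\varphi)-\lambda\varphi-(\kappa+S^2)e_\lambda$. The positivity of $S$ gives $\|(\lambda+S)h\|^2\ge\lambda^2\|h\|^2+\|Sh\|^2$ for all $h$, and (2.3) follows.

Feasibility and complementarity imply

$$(\varphi,v_\lambda-\bar y)\le G(\varphi),\qquad(m_\lambda,v_\lambda-\bar y)=G(m_\lambda).$$

Set $g=u_d-\kappa^{-1}S(\bar y-y_d)$ and $\zeta=e_\lambda-\lambda m_\lambda/\kappa$. We test (2.5) with $e_\lambda$ and use $(\lambda+S)e_\lambda=v_\lambda-\bar y-\lambda\bar u$ and $\bar u=g-Sm/\kappa$. This yields

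$$\kappa\|e_\lambda\|^2+\|Se_\lambda\|^2+G(m_\lambda)=(Sm,\zeta)+\lambda(m_\lambda,g).$$

By (2.2), we have $S\zeta=v_\lambda-\bar y-\lambda g+\frac\lambda\kappa(S^2e_\lambda+\lambda m_\lambda)$. Splitting $(Sm,\zeta)=(S(m-\varphi),\zeta)+(\varphi,S\zeta)$, we obtain

$$\kappa\|e_\lambda\|^2+G(m_\lambda)\le G(\varphi)+CR_\lambda(\varphi)\big(\|e_\lambda\|+\lambda\|m_\lambda\|\big)+\lambda(m_\lambda-\varphi,g).$$

Next, $g=Sg_1+g_2$, where $g_1=A(\eta u_d)-(\bar y-y_d)/\kappa\in L^2(\Omega)$ and $g_2=(1-\eta)u_d$. Since $|g_2|\le C\min(w_a,w_b)$,

$$\lambda(m_\lambda-\varphi,g)\le C\lambda\big(R_\lambda(m_\lambda)+R_\lambda(\varphi)+G(m_\lambda)+G(\varphi)\big).$$

For small $\lambda$, these estimates and (2.3) give

$$\kappa\|e_\lambda\|^2+\tfrac12G(m_\lambda)\le2G(\varphi)+C\big(R_\lambda(\varphi)+\lambda\big)\big(\|e_\lambda\|+R_\lambda(\varphi)\big).$$

Young's inequality and another application of (2.3) prove (2.4). ∎

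## 3. Regularity of the Lagrange multipliers

We discuss $\mu$, assuming $\mu\ne0$, and put $K=\operatorname{supp}\mu$ and $w=\kappa w_b$. Everything applies equally to $\nu$ and $\kappa w_a$.

Let $U\Subset\Omega$ be an open neighbourhood of $K$ that does not meet $\operatorname{supp}\nu$. From (2.1), we get

$$A^2w=\mu+f\ \text{ in }U,\qquad w\ge0,\qquad w=0\ \text{ on }K,\tag{3.1}$$

with $f=\kappa A^2y_b-\kappa Au_d+\bar y-y_d\in L^2(U)$. Fix $r_0\in(0,\frac12)$ with $B(x,3r_0)\subset U$ for all $x\in K$. We measure the concentration of $\mu$ by

$$\theta(x,r)=r^{2-n}\mu(B(x,r)),\qquad\Theta(x,r)=\sup_{0<s\le r}\theta(x,s),\qquad t(x,r)=\int_0^r\theta(x,s)\,\frac{ds}s.$$

These functions are lower semicontinuous in $x$.

### 3.1. Pointwise estimates

Let $\Phi_0$ be the fundamental solution of $\Delta^2$, that is, $\Phi_0(\xi)=\frac1{8\pi}|\xi|^2\log|\xi|$ for $n=2$ and $\Phi_0(\xi)=-\frac1{8\pi}|\xi|$ for $n=3$. Put

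$$H=a^{-1/2},\qquad\gamma=\det H,\qquad\Psi_z(x)=\gamma(z)\,\Phi_0\big(H(z)(x-z)\big).$$

**LEMMA 3.1.** *There are $v\in H^4_{\rm loc}(U)$ and a continuous kernel $\Phi_z(x)$ such that*

$$w(x)=\int_K\Phi_z(x)\,d\mu(z)+v(x),\qquad x\in U.\tag{3.2}$$

*Uniformly in $z\in K$, the difference $\Phi_z-\Psi_z$ is bounded in $C^{1,1}(U)$, and $|D^4\Phi_z(x)|\le C|x-z|^{-n}$ for $x\ne z$.*

*Proof:* We use the leading term of a Hadamard-type parametrix, cf. [9, Section 17.4]. Let $\Delta_g$ be the Laplace–Beltrami operator of the metric $a^{-1}$. Then $\gamma^{-1/2}A\gamma^{1/2}=-\Delta_g+V$ with a smooth function $V$.

Take normal coordinates $\xi(x,z)=H(z)(x-z)+O(|x-z|^2)$ centered at $z$. In these coordinates the metric is Euclidean up to $O(|\xi|^2)$, so that

$$(-\Delta_g+V)^2=\Delta_\xi^2+\sum_{|\alpha|\le4}b_\alpha(\xi)D^\alpha_\xi,\qquad b_\alpha\text{ smooth},\quad b_\alpha(\xi)=O\big(|\xi|^{(|\alpha|-2)_+}\big).$$

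The sum maps $\Phi_0$ to a function of size $O(|\log|\xi||)$ if $n=2$ and $O(|\xi|^{-1})$ if $n=3$. Both are locally square integrable.

Define $\Phi_z(x)$ as $(\gamma(x)\gamma(z))^{1/2}\Phi_0(\xi(x,z))$, multiplied by a fixed cut-off function of $x-z$ with small support that equals one near zero. Then $A^2\Phi_z$ is the Dirac measure at $z$ plus a function that is bounded in $L^2(U)$, uniformly in $z$. The stated bounds follow by differentiation. Finally, the function $v$ defined by (3.2) satisfies $A^2v\in L^2(U)$, hence $v\in H^4_{\rm loc}(U)$. ∎

Since $n\le3$, we have $v\in C^2(U)$. For a unit vector $e$ and $s>0$, write

$$\delta_sF(x)=s^{-2}\big(F(x+se)-2F(x)+F(x-se)\big).$$

From now on, $\xi=x-z$ and $H=H(z)$. We claim that

$$\delta_s\Psi_z(x)=\frac{\gamma(z)|He|^2}{4\pi}\log(s+|\xi|)+O(1)\qquad\text{if }n=2,\tag{3.3}$$

$$\delta_s\Psi_z(x)\le-c\,k_s(\xi),\quad k_s(\xi):=\frac{|\xi\times e|^2}{(s+|\xi|)^3}+\frac1s\mathbf 1_{\{|\xi|<c_0s\}}\qquad\text{if }n=3,\tag{3.4}$$

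with some $c_0\in(0,1)$.

For (3.3), scaling reduces the claim to the boundedness of $\delta_s\Psi_z(x)$ when $s+|\xi|=1$. This is obvious if $s\ge\frac14$. Otherwise, the segment from $x-se$ to $x+se$ has distance at least $\frac12$ from $z$, so $D^2\Psi_z$ is bounded on it.

For (3.4), the function $\tau\mapsto|H(\xi+\tau e)|$ is convex. If $\xi\times e\neq0$, its second derivative is $|H\xi\times He|^2/|H(\xi+\tau e)|^3$, which gives the first term of $k_s$. The second term follows from $|H(\xi+se)|+|H(\xi-se)|\ge2s|He|$.

For $n=2$ and a given radius $r$, we set $k_s(\xi)=\log_+\big(r/(s+|\xi|)\big)$.

**LEMMA 3.2.** *For all $x\in K$, we have $t(x,r_0)+\Theta(x,r_0)\le C$. Moreover, $w(x')\le C|x'-x|^2$ whenever $|x'-x|\le r_0$.*

*Proof:* Take $r=r_0$ and $0<s\le r_0$. By (3.1)–(3.4),

$$0\le s^{-2}\big(w(x+se)+w(x-se)\big)=\delta_sw(x)\le C-c\int k_s(x-z)\,d\mu(z).$$

This proves the bound on $w$. Let $s\downarrow0$ and apply Fatou's lemma. For $n=2$, we get $t(x,r_0)=\int\log_+(r_0/|\xi|)\,d\mu\le C$. For $n=3$, the second term of $k_s$ excludes an atom at $x$. Summing the first term over the coordinate directions gives $t(x,r_0)\le\int|\xi|^{-1}d\mu\le C$. The bound on $\Theta$ follows from $\theta(x,s)\le Ct(x,2s)$ and the finiteness of $\mu$. ∎

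If there is a second point of $K$ at distance $r$ from $x$, then the scales below $r$ are controlled by

$$q(x,r):=r^2\int\frac{d\mu(z)}{(r+|x-z|)^n}+r^{2-n/2}\|D^4v\|_{L^2(B(x,2r))}.$$

**LEMMA 3.3.** *Let $x,x'\in K$ and $0<\sigma\le r:=|x'-x|\le r_0$.*

(i) *We have $\Theta(x,r)\le Cq(x,r)$.*

(ii) *If $n=2$, then $t(x,\sigma)\le Cq(x,r)$.*

(iii) *If $n=3$, there is an index $i=i(x,\sigma)\in\{1,2,3\}$, independent of $x'$, such that $t(x,\sigma)\le Cq(x,r)$ whenever $|x_i'-x_i|\le r/2$.*

*Proof:* Put $e=(x'-x)/r$ and let $0<s\le r/2$. Let $\Lambda F$ be $4r^2$ times the fourth divided difference of $\tau\mapsto F(x+\tau e)$ at the nodes $-s,0,s,r,2r$. With $\pi(\tau)=(1-\frac\tau r)(1-\frac\tau{2r})$, this reads

$$\Lambda F=\frac1{s^2}\Big(\frac{F(x+se)}{\pi(s)}-2F(x)+\frac{F(x-se)}{\pi(-s)}\Big)-\frac{4F(x')}{r^2-s^2}+\frac{2F(x+2re)}{4r^2-s^2}.$$

The negative coefficients occur only at $x$ and $x'$, where $w$ vanishes. Hence $\Lambda w\ge0$.

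The functional $\Lambda$ annihilates cubic polynomials. Subtracting $F(x)$ from $F$ and using $1/\pi(\pm s)=1+O(s/r)$, we find

$$|\Lambda F-\delta_sF(x)|\le Cr^{-1}\operatorname{Lip}\big(F;B(x,2r)\big).\tag{3.5}$$

Subtracting an affine function, we deduce $|\Lambda F|\le C\|D^2F\|_{L^\infty(B(x,2r))}$ for $F\in C^{1,1}$.

We apply $\Lambda$ to (3.2). The embedding $H^4\subset C^2$ and the Bramble–Hilbert lemma yield

$$|\Lambda v|\le Cr^{2-n/2}\|D^4v\|_{L^2(B(x,2r))}.$$

If $|\xi|\ge3r$, the mean value theorem for divided differences gives $|\Lambda\Phi_z|\le Cr^2|\xi|^{-n}$.

If $|\xi|<3r$, then $|\Lambda(\Phi_z-\Psi_z)|\le C$ and

$$\Lambda\Psi_z\le Cr^{2-n}-c\,k_s(\xi).$$

For $n=3$, this follows from (3.4) and (3.5), because $\Psi_z$ is Lipschitz continuous. For $n=2$, first subtract the quadratic polynomial $\frac{\gamma(z)}{8\pi}|H(\cdot-z)|^2\log r$ from $\Psi_z$. The result has Lipschitz constant at most $Cr$ on $B(x,2r)$, and (3.3) and (3.5) apply.

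Altogether, $\Lambda w\ge0$ implies

$$\int_{B(x,r)}k_s(x-z)\,d\mu(z)\le Cq(x,r),\qquad0<s\le r/2.\tag{3.6}$$

By definition, $\theta(x,r)\le Cq(x,r)$. For $n=2$, this is (i), and (ii) follows from (3.6) as $s\downarrow0$. For $n=3$, (3.6) bounds $\theta(x,\tau)$ for $\tau\le c_0r/2$, while $\theta(x,\tau)\le C\theta(x,r)$ for the remaining $\tau\le r$. This proves (i).

For (iii), consider the positive semidefinite matrix $N=\int_{B(x,\sigma)}\xi\xi^\top|\xi|^{-3}d\mu(z)$. Its trace is finite and at least $t(x,\sigma)$. Letting $s\downarrow0$ in (3.6), we obtain

$$\operatorname{tr}N-e^\top Ne\le Cq(x,r).$$

Let $b$ be a unit eigenvector for the largest eigenvalue of $N$, and choose $i$ with $|b_i|\ge1/\sqrt3$. The other eigenvalues are at most $\frac12\operatorname{tr}N$. If $|e_i|\le\frac12$, it follows that

$$\operatorname{tr}N-e^\top Ne\ge\tfrac12\big(1-(e\cdot b)^2\big)\operatorname{tr}N=\tfrac12|b-(e\cdot b)e|^2\operatorname{tr}N\ge\tfrac12\Big(\tfrac1{\sqrt3}-\tfrac12\Big)^2t(x,\sigma).\qquad∎$$

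### 3.2. Summation over the scales

For $j\ge0$, let $r_j=2^{-j}r_0$ and

$$M_j=\int\theta(x,r_j)^{1/2}d\mu(x),\qquad Q_j=2^{-j/2}+\sum_{i=0}^j2^{-(j-i)/2}M_i,\qquad T_j=1+\sum_{i=0}^jM_i.$$

Then $\sum_{j\le k}Q_j\le CT_k$, and $Q_j\le2^{(k-j)/2}Q_k$ for $j\le k$.

**LEMMA 3.4.** *Suppose that every ball of radius $r_j$ contains at most $P$ points of a set $X\subset K$. Then*

$$\sum_{x\in X}\theta(x,r_j)^{3/2}\le CPr_j^{2-n}M_j,\qquad\sum_{x\in X}q(x,r_j)^{3/2}\le CPr_j^{2-n}Q_j.$$

*Proof:* Partition $\mathbb R^n$ into cubes $Z$ of side $r_j/2$. Their diameter is less than $r_j$, so $M_j\ge r_j^{(2-n)/2}\sum_Z\mu(Z)^{3/2}$. Each ball $B(x,r_j)$, $x\in X$, meets at most $C$ cubes, and each cube meets at most $CP$ of these balls. This gives the first estimate.

A decomposition into dyadic annuli shows

$$q(x,r_j)\le C\sum_{i=0}^j4^{-(j-i)}\theta(x,r_i)+Cr_j^2+r_j^{2-n/2}\|D^4v\|_{L^2(B(x,2r_j))}.$$

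A ball of radius $r_i$ contains at most $CP2^{n(j-i)}$ points of $X$. Hence the first estimate gives $\sum_X\theta(x,r_i)^{3/2}\le CPr_j^{2-n}4^{j-i}M_i$. By Hölder's inequality, $(\sum_{i\le j}\alpha_i)^{3/2}\le C\sum_{i\le j}2^{(j-i)/2}\alpha_i^{3/2}$ for $\alpha_i\ge0$. The sum over $i$ therefore contributes at most

$$CPr_j^{2-n}\sum_{i=0}^j2^{(j-i)/2}\,8^{-(j-i)}\,4^{j-i}M_i\le CPr_j^{2-n}Q_j.$$

The set $X$ has at most $CPr_j^{-n}$ points, and the balls $B(x,2r_j)$ overlap at most $CP$ times. By Hölder's inequality, the other two terms contribute at most

$$CPr_j^{3-n}+Cr_j^{3-3n/4}(Pr_j^{-n})^{1/4}P^{3/4}\le CPr_j^{2-n}\,2^{-j}.\qquad∎$$

**LEMMA 3.5.** *If the points of $X\subset K$ have mutual distances at least $2r_k$, then*

$$r_k^{n-2}\sum_{x\in X}t(x,r_k)^{3/2}\le CT_k,\qquad r_k^{n-2}\sum_{x\in X}\Theta(x,r_k)^{3/2}\le CQ_k.$$

*Proof:* We begin with the first estimate. If $n=3$, we split $X$ into three sets and may then assume that $i=i(x,r_k)$ is the same for all $x\in X$. We cut $\mathbb R^3$ into the slabs $\{lr_k\le x_i<(l+1)r_k\}$, $l\in\mathbb Z$. If $n=2$, the whole plane counts as one slab. Let $d(x)\in[2r_k,\infty]$ be the distance from $x$ to the nearest other point of $X$ in the same slab.

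Each slab contains at most $C$ points with $d(x)>r_0$, and at most $Cr_k^{2-n}$ slabs meet $K$. By Lemma 3.2, these points contribute at most $C$.

The other points belong to the sets $X_j=\{x\in X:r_{j+1}<d(x)\le r_j\}$, $0\le j\le k$. For $n=3$, the nearest point $x'$ satisfies $|x_i'-x_i|<r_k\le d(x)/2$. In both dimensions, Lemma 3.3 thus gives

$$t(x,r_k)\le Cq(x,d(x))\le Cq(x,r_j),\qquad x\in X_j.$$

A ball of radius $r_j$ meets at most $C(r_j/r_k)^{n-2}$ slabs and contains at most $C$ points of $X_j$ from each of them. Lemma 3.4 with $P=C(r_j/r_k)^{n-2}$ shows that $X_j$ contributes at most $CQ_j$. Summation over $j$ proves the first estimate.

For $n=2$, the second estimate is contained in Lemma 3.4, since $\Theta=\theta$. For $n=3$, we repeat the argument without slabs, so that $d(x)$ is the distance to the nearest other point of $X$. At most $C$ points have $d(x)>r_0$. On $X_j$, we use Lemma 3.3(i) and Lemma 3.4 with $P=C$. This gives

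$$r_k\sum_{x\in X}\Theta(x,r_k)^{3/2}\le Cr_k+C\sum_{j=0}^k2^{-(k-j)}Q_j\le CQ_k.\qquad∎$$

**THEOREM 3.6.** *Under (A1)–(A3), the multiplier $\mu$ satisfies*

$$\int\Theta(x,r)^{1/2}\,d\mu(x)\le C\,|\log r|^{-3/2},\qquad0<r\le r_0.$$

*The analogous estimate holds for $\nu$.*

*Proof:* Consider a grid of cubes of side $r_k/2$. In each cube $Z$ meeting $K$, choose $x_Z\in Z\cap K$ at which $t(\cdot,r_k)$ is at least half of its supremum over $Z\cap K$. These points split into a bounded number of sets to which Lemma 3.5 applies. Moreover, $\mu(Z)\le r_k^{n-2}\theta(x_Z,r_k)$. Hölder's inequality and Lemmas 3.4 and 3.5 give

$$\int t(x,r_k)^{1/2}d\mu\le Cr_k^{n-2}\sum_Z\theta(x_Z,r_k)\,t(x_Z,r_k)^{1/2}\le CM_k^{2/3}T_k^{1/3}.\tag{3.7}$$

Choosing the points with respect to $\Theta$ instead, we find

$$\int\Theta(x,r_k)^{1/2}d\mu\le Cr_k^{n-2}\sum_Z\Theta(x_Z,r_k)^{3/2}\le CQ_k.\tag{3.8}$$

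For $N=2,4,8,\dots$, put $b_N=\sum_{N/2<j\le N}M_j$, and select $k\in(N/2,N]$ with $M_k\le2b_N/N$. We have $\sum_{j>N}\theta(x,r_j)\le Ct(x,r_k)$. The Cauchy–Schwarz inequality and (3.7) yield

$$b_{2N}\le CN^{1/2}\int t(x,r_k)^{1/2}d\mu\le CN^{-1/6}\,b_N^{2/3}\,T_N^{1/3}.\tag{3.9}$$

Since $b_N\le T_N$, we first conclude that $T_{2N}=T_N+b_{2N}\le(1+CN^{-1/6})T_N$. The product of these factors over the powers of two converges. Hence $T_N$ is bounded.

For $\beta_N=N^{1/2}b_N$, (3.9) now becomes $\beta_{2N}\le C\beta_N^{2/3}$. Therefore $\beta_N$ is bounded, that is, $b_N\le CN^{-1/2}$.

Finally, $\Theta$ is nondecreasing in $r$. For $N\ge4$, (3.8) gives

$$\frac N2\int\Theta(x,r_N)^{1/2}d\mu\le C\sum_{N/2<k\le N}Q_k\le C\big(b_N+b_{N/2}+2^{-N/8}T_N\big)\le CN^{-1/2}.$$

This is the assertion for $r=r_N$. The other radii are covered by monotonicity and Lemma 3.2. ∎

## 4. Passage to the limit

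To apply Lemma 2.1, we spread $\mu$ over small balls whose radii vary from point to point.

**LEMMA 4.1.** *Let $\sigma:K\to(0,r_0/2]$ be Borel measurable and bounded away from zero. Put $B_x=B(x,\sigma(x))$ and $\varphi=\int|B_x|^{-1}\mathbf 1_{B_x}\,d\mu(x)$. Then*

$$\|\varphi\|^2\le C\int\frac{\theta(x,2\sigma(x))}{\sigma(x)^2}\,d\mu,\qquad\|S(\mu-\varphi)\|^2\le C\int\sigma(x)^2\,\theta(x,2\sigma(x))\,d\mu,$$

*and $(\varphi,w_b)\le C\int\sigma^2\,d\mu$.*

*Proof:* Write $\|\varphi\|^2$ as a double integral over $(x,x')\in K\times K$. By symmetry, it suffices to consider $\sigma(x')\le\sigma(x)$. There the integrand is at most $C\sigma(x)^{-n}$, and it vanishes unless $|x-x'|<2\sigma(x)$. This proves the first estimate.

By Newton's theorem, there is $h\in L^2(\mathbb R^n)$, vanishing outside the unit ball, such that $\Delta h$ is the normalized indicator function of this ball minus the Dirac measure at zero. Put $h_x=\sigma(x)^{2-n}h((\cdot-x)/\sigma(x))$. For $u\in L^2(\Omega)$, interior regularity gives

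$$(S(\varphi-\mu),u)=\int_U\Big(\int h_x\,d\mu(x)\Big)\Delta(Su)\,dz\le C\,\Big\|\int h_x\,d\mu(x)\Big\|\,\|u\|.$$

Since $|(h_x,h_{x'})|\le C\sigma(x)^{4-n}$ for $\sigma(x')\le\sigma(x)$, the second estimate follows like the first. The third follows from Lemma 3.2. ∎

We can now prove the error estimate.

**THEOREM 4.2.** *Let $n\in\{2,3\}$ and assume (A1)–(A3). There are $C>0$ and $\lambda_0\in(0,1)$ such that, for $0<\lambda\le\lambda_0$,*

$$\|\bar u_\lambda-\bar u\|+\|\bar y_\lambda-\bar y\|_{C(\bar\Omega)}+\|p_\lambda-p\|\le C\,\lambda^{1/2}\,|\log\lambda|^{-3/4}.$$

*The same bound holds for $R_\lambda(m_\lambda)$ and $G(m_\lambda)^{1/2}$.*

*Proof:* Let $2\sqrt\lambda\le r_0$ and $\Theta_\lambda(x)=\Theta(x,2\sqrt\lambda)$. This function is positive and lower semicontinuous on $K$, hence bounded away from zero there. By Lemma 3.2, $\Theta_\lambda\le C_0$ with $C_0$ independent of $\lambda$. We apply Lemma 4.1 with

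$$\sigma(x)=\lambda^{1/2}\big(\Theta_\lambda(x)/C_0\big)^{1/4}$$

and call the resulting function $\varphi_b$. As $\sigma\le\sqrt\lambda$, we have $\theta(x,2\sigma(x))\le\Theta_\lambda(x)$. Theorem 3.6 gives

$$\lambda^2\|\varphi_b\|^2+\|S(\mu-\varphi_b)\|^2+(\varphi_b,w_b)\le C\lambda\int\Theta_\lambda^{1/2}d\mu\le C\lambda|\log\lambda|^{-3/2}.$$

Construct $\varphi_a$ from $\nu$ in the same way, using the zero function if a multiplier vanishes. For $\varphi=\varphi_b-\varphi_a$, we have $G(\varphi)\le(\varphi_b,w_b)+(\varphi_a,w_a)$. Thus (2.4) yields

$$\|e_\lambda\|^2+R_\lambda(m_\lambda)^2+G(m_\lambda)\le C\lambda|\log\lambda|^{-3/2}.$$

It remains to note that $\bar y_\lambda-\bar y=Se_\lambda$ and $p_\lambda-p=S^2e_\lambda+S(m_\lambda-m)$. ∎

**REMARK 4.3.** The boundary condition enters only through the properties of $S$ listed at the beginning of Section 2. Hence Theorem 4.2 also holds for homogeneous Dirichlet conditions. In that case, (A3) is automatic if $y_a<0<y_b$ on $\Gamma$.

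## 5. Examples

Throughout this section, $A=-\Delta+1$ and $\kappa>0$ is arbitrary.

### 5.1. Example with smooth data and slow convergence

We first construct a multiplier of mass about $1/|\log\rho|$ on a circle or cylinder of radius $\rho$. Let $L=\kappa A^2+1$, and let $B$ be a ball. In coordinates centered at the midpoint of $B$, put

$$r=(x_1^2+x_2^2)^{1/2},\qquad\Delta'=D_1^2+D_2^2,\qquad Z=\{r<\delta,\ |x_3|<\delta\},$$

where $\delta\in(0,1)$ is so small that $3Z\subset B$. Fix $\chi\in C_c^\infty(-2\delta,2\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\delta,\delta]$. For small $\rho>0$, let $\ell=|\log\rho|$, and let $\mu^\rho$ be the product of the uniform probability measure on the circle $\{r=\rho\}$ with $\ell^{-1}\chi(x_3)\,dx_3$. If $n=2$, the variable $x_3$ is omitted and $\chi=1$.

**LEMMA 5.1.** *For all small $\rho>0$, there is $w^\rho\in H^2(\mathbb R^n)$ with compact support in $B$ such that, with constants independent of $\rho$,*

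(i) *$0\le w^\rho\le C$, $\|w^\rho\|_{H^2}\le C$, and $w^\rho=0$ on $\operatorname{supp}\mu^\rho$;*

(ii) *$f^\rho:=Lw^\rho-\mu^\rho$ belongs to $C_c^\infty(B)$, and $\|f^\rho\|_{C^N}\le C_N$ for every $N$;*

(iii) *$w^\rho\ge cr^2$ in $Z\cap\{r\ge\sqrt\rho\}$.*

*Proof:* Define $W=L^{-1}\mu^\rho$ on $\mathbb R^n$ by the Fourier transform. The reciprocal of the symbol of $L$ is integrable, so $W$ is continuous and $|W|\le C$. Moreover, $\kappa AW=A^{-1}\mu^\rho-A^{-1}W$.

The kernel of $A^{-1}$ is integrable. It is bounded by $C(1+\log_+|x|^{-1})$ for $n=2$ and by $C|x|^{-1}$ for $n=3$. In the latter case, integration against $\chi(x_3)\,dx_3$ again gives a logarithmic bound in the first two variables. The mean of $\log_+|x|^{-1}$ over any circle of radius $\rho$ in the plane is at most $C+\ell$. Hence the continuous single layer potential $A^{-1}\mu^\rho$ is bounded uniformly in $\rho$.

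Derivatives with respect to $x_3$ act only on $\chi$. Consequently, $D_3^jW$ and $\Delta'D_3^jW$ are continuous and uniformly bounded for each $j\ge0$.

Next, let $w^0=0$ for $r\le\rho$ and

$$w^0=\frac1{8\pi\kappa\ell}\Big((r^2+\rho^2)\log\frac r\rho+\rho^2-r^2\Big)\qquad\text{for }r>\rho.$$

Then $\Delta'w^0=(2\pi\kappa\ell)^{-1}\log_+(r/\rho)$. It follows that $w^0\ge0$ and $\kappa\Delta'^2(\chi w^0)=\mu^\rho$. For small $\rho$, we also have $w^0\ge cr^2$ if $r\ge\sqrt\rho$.

The function $V=W-\chi w^0$ satisfies $\kappa\Delta'^2V=(\kappa\Delta'^2-L)W$, and the right-hand side is continuous and uniformly bounded. For fixed $x_3$, the functions $V$ and $h=\Delta'V$ are radial in $(x_1,x_2)$. The bound on $\Delta'h$ thus gives $|h'(r)|\le Cr$. Regarding $V$ as a function of $r^2$, we obtain

$$\frac{\partial V}{\partial(r^2)}=\frac12\int_0^1\tau h(r\tau)\,d\tau,\qquad\Big|\frac{\partial^2V}{\partial(r^2)^2}\Big|=\Big|\frac1{4r}\int_0^1\tau^2h'(r\tau)\,d\tau\Big|\le C_1.$$

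Let $\alpha(x_3)$ and $\beta(x_3)$ be the values of $V$ and $\partial V/\partial(r^2)$ at $r=\rho$. Since $V=W$ for $r\le\rho$, the first formula and the bounds on $W$ show that $\alpha$, $\beta$, and each of their derivatives are bounded uniformly in $\rho$. The same is then true on $B$ for

$$\psi=\alpha(x_3)+\beta(x_3)(r^2-\rho^2)-C_1(r^2-\rho^2)^2.$$

By Taylor's formula, $W-\psi\ge\chi w^0\ge0$, and $W-\psi=0$ for $r=\rho$.

Set $w^\rho=\eta_B(W-\psi)$, where $0\le\eta_B\in C_c^\infty(B)$ equals one near the closure of $2Z$. Then (i) and (iii) hold. Finally,

$$f^\rho=\big(L(\eta_BW)-\eta_BLW\big)-L(\eta_B\psi).$$

In a fixed neighbourhood of $\operatorname{supp}\nabla\eta_B$, we have $LW=0$. Interior estimates therefore give (ii). ∎

Superposing such functions, we obtain a single problem with slow convergence.

**THEOREM 5.2.** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $A=-\Delta+1$, $y_a=-1$, $y_b=1$, and $u_d=0$. For every positive function $\omega$ with $\omega(\lambda)\to0$ as $\lambda\downarrow0$, there is $y_d\in C_c^\infty(\Omega)$ such that (A1)–(A3) hold and*

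$$\limsup_{\lambda\downarrow0}\frac{\|\bar u_\lambda-\bar u\|}{\omega(\lambda)\,\lambda^{1/2}\,|\log\lambda|^{-3/4}}=\infty.$$

*Proof:* (i) *Construction of the data.* Choose a ball $B_0\Subset\Omega$ and $\eta_0\in C_c^\infty(\Omega)$ with $0\le\eta_0\le1$ and $\eta_0=1$ on $B_0$. Take balls $B_k\subset B_0$, $k\ge1$, each at a distance $d_k>0$ from the union of the others.

We apply Lemma 5.1 in $B_k$ with a radius $\rho_k$ and denote the resulting objects by $w_k,\mu_k,f_k,Z_k,\ell_k$. Before selecting $\rho_k$, we can fix $\varepsilon_k\in(0,2^{-k}]$ such that

$$\varepsilon_k\big(\|w_k\|_{L^\infty}+\|w_k\|_{H^2}+\|f_k\|_{C^k}\big)\le2^{-k}.$$

We put $\rho_k=\lambda_k^2$ and choose $\lambda_k\downarrow0$ recursively so that, for $k\ge2$,

$$2\sqrt{\lambda_k}<\min_{j\le k}d_j,\qquad\sqrt{\lambda_k}\le\rho_{k-1}\ell_k^{-2},\qquad\ell_k\ge\ell_{k-1}^2.\tag{5.1}$$

Finitely many further smallness conditions on each $\lambda_k$ are imposed in step (iii). They depend only on $k$, $B_k$, $\varepsilon_k$, $\kappa$, and $\omega$. Define

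$$\bar y=\eta_0-\sum_k\varepsilon_kw_k,\qquad\bar u=A\bar y,\qquad\mu=\sum_k\varepsilon_k\mu_k,\qquad y_d=L\eta_0-\sum_k\varepsilon_kf_k.$$

Then $y_d\in C_c^\infty(\Omega)$. The function $\bar y\in H^2(\Omega)$ has compact support, $0\le\bar y\le1$, and $\bar y=1$ on $\operatorname{supp}\mu$. Furthermore, $L\bar y-y_d+\mu=0$. Testing this equation with $Su$, $u\in L^2(\Omega)$, gives (2.1) with $\nu=0$. Hence $\bar u$ is optimal, and (A1)–(A3) hold.

(ii) *Upper bounds.* Let $k$ be large, and write $\lambda=\lambda_k$ and $\ell=\ell_k=2|\log\lambda|$. We estimate $\theta=\theta(x,2\sqrt\lambda)$ with the help of (5.1).

- On $\operatorname{supp}\mu_j$ with $j<k$, we have $\theta\le C\sqrt\lambda/\rho_j\le C\ell^{-2}$.
- On $\operatorname{supp}\mu_k$, we have $\theta\le C/\ell$, and this set has mass at most $C/\ell$.
- On the remaining supports, $\theta\le C$ by Lemma 3.2, and their total mass is at most $C/\ell_{k+1}\le C\ell^{-2}$.

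Thus $\int\theta\,d\mu\le C\ell^{-2}$. Lemma 4.1 with $\sigma\equiv\sqrt\lambda$ provides a function $\varphi$ with $R_\lambda(\varphi)\le C\sqrt\lambda/\ell$.

We insert this in (2.3) and also apply Theorem 4.2. The constants may depend on the whole construction, but they do not depend on $k$. So they are at most $k$ once $k$ is large, and we get

$$\lambda\|m_\lambda\|\le k\Big(\|e_\lambda\|+\frac{\sqrt\lambda}\ell\Big),\qquad\|S(m_\lambda-\mu)\|\le k\sqrt\lambda,\qquad G(m_\lambda)\le k\lambda\ell^{-3/2}.\tag{5.2}$$

(iii) *Lower bound.* In this step, constants with index $k$ depend only on $k$, $B_k$, $\varepsilon_k$, and $\kappa$. Fix $\vartheta\in C_c^\infty(Z_k)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $\frac12Z_k$. For small $\lambda_k$, we have $\int\vartheta\,d\mu\ge3c_k/\ell$ with some $c_k>0$. By (5.2),

$$\int_{Z_k}\mu_\lambda\,dx\ge(m_\lambda,\vartheta)=\int\vartheta\,d\mu+(S(m_\lambda-\mu),A\vartheta)\ge\frac{3c_k}\ell-k\sqrt\lambda\,\|A\vartheta\|\ge\frac{2c_k}\ell,$$

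provided that $\lambda_k$ is small enough.

Let $\tau=\Lambda_k\lambda^{1/2}\ell^{-1/4}$ with $\Lambda_k\ge1$. For small $\lambda_k$, we have $\tau\ge\lambda=\sqrt{\rho_k}$. Since $w_b=\varepsilon_kw_k$ in $Z_k$, Lemma 5.1(iii) and (5.2) imply

$$\int_{Z_k\cap\{r\ge\tau\}}\mu_\lambda\,dx\le C_k\tau^{-2}G(m_\lambda)\le\frac{kC_k}{\Lambda_k^2\,\ell}.$$

We fix $\Lambda_k$ so large that the right-hand side is at most $c_k/\ell$. Then $\mu_\lambda$ has mass at least $c_k/\ell$ in $Z_k\cap\{r<\tau\}$, a set of volume at most $2\pi\tau^2$. The Cauchy–Schwarz inequality gives

$$\lambda\|m_\lambda\|\ge\frac{c_k\lambda}{\sqrt{2\pi}\,\ell\,\tau}=c_k'\,\lambda^{1/2}\ell^{-3/4}.$$

We require $\lambda_k$ to be so small that $\ell^{-1/4}\le c_k'/(2k)$ and $\omega(\lambda_k)\le c_k'/k^2$. For all large $k$, the first inequality in (5.2) then yields

$$\|e_{\lambda_k}\|\ge\frac{c_k'}{2k}\,\lambda_k^{1/2}\ell_k^{-3/4}\ge\frac k4\,\omega(\lambda_k)\,\lambda_k^{1/2}|\log\lambda_k|^{-3/4}.\qquad∎$$

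For instance, $\omega(\lambda)=1/\log|\log\lambda|$ gives one smooth problem for which neither exponent in (1.1) can be improved.

### 5.2. Example with an active set on the boundary

Finally, we show that the condition on $\Gamma$ in (A3) cannot be omitted. Let $\Omega=(0,1)^n$ and

$$y_a=0,\qquad y_b=1+x_1,\qquad y_d=1,\qquad u_d=1+\frac{\cosh(1-x_1)}{\kappa\sinh1}.$$

**PROPOSITION 5.3.** *For these data, (A1) and (A2) hold and (P) is feasible, but $\|\bar u_\lambda-\bar u\|\ge c\sqrt\lambda$ for all small $\lambda$.*

*Proof:* Let $\mu$ be the surface measure on the face $\{x_1=0\}$. Then $S\mu=\cosh(1-x_1)/\sinh1$, so $\bar u=\bar y=1$ satisfies (2.1) with $\nu=0$. The solution of the corresponding regularized problem on $(0,1)$ satisfies (2.2) in $\Omega$. By uniqueness, all quantities depend on $x_1$ only.

Take $\varphi=\lambda^{-1/2}\mathbf 1_{\{x_1<\sqrt\lambda\}}$. In one dimension, the Neumann condition gives $|Su(x_1)-Su(0)|\le Cx_1^{3/2}\|u\|$. Hence $R_\lambda(\varphi)\le C\lambda^{3/4}$, and (2.3) implies

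$$R_\lambda(m_\lambda)\le C\big(\|e_\lambda\|+\lambda^{3/4}\big).\tag{5.3}$$

The right-hand side tends to zero by [10, Theorem 3.3]. Since $S1=1$, it follows that $\int m_\lambda\,dx=\int Sm_\lambda\,dx\to1$. It also follows that

$$h_\lambda:=\bar y_\lambda+\lambda(u_d-p_\lambda/\kappa)\to1\quad\text{in }H^2(0,1)\subset C^1[0,1].$$

By (2.2), $h_\lambda=v_\lambda+\lambda^2m_\lambda/\kappa$. For small $\lambda$, complementarity therefore gives $m_\lambda=\kappa\lambda^{-2}(h_\lambda-y_b)_+$, and we have $(h_\lambda-y_b)'\le-\frac12$. The support of $m_\lambda$ is thus an interval $[0,\tau]$ with

$$\frac{\kappa\tau^2}{4\lambda^2}\le\int m_\lambda\,dx\le2.$$

Consequently, $\lambda\|m_\lambda\|\ge\frac12\lambda\tau^{-1/2}\ge c\sqrt\lambda$, and (5.3) proves the assertion. ∎

## REFERENCES

[1] L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 6:151–184, 1979.

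[2] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[3] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

[4] Z. Chen, X. Song, X. Zhang, and B. Yu. A FE-ADMM algorithm for Lavrentiev-regularized state-constrained elliptic control problem. arXiv:1611.04286, 2016.

[5] S. Cherednichenko, K. Krumbiegel, and A. Rösch. Error estimates for the Lavrentiev regularization of elliptic optimal control problems. *Inverse Problems*, 24:055003, 2008.

[6] S. Cherednichenko and A. Rösch. Error estimates for the regularization of optimal control problems with pointwise control and state constraints. *Z. Anal. Anwend.*, 27:195–212, 2008.

[7] J. Frehse. On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.*, 9:91–103, 1973.

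[8] M. Hinze and C. Meyer. Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. *Comput. Optim. Appl.*, 46:487–510, 2010.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators III.* Springer, Berlin, 1985.

[10] C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optim. Methods Softw.*, 22:871–899, 2007.

[11] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[12] R. Nittka. Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations*, 251:860–880, 2011.
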